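\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\def\ff{{\mathbb F}}
\def\zz{{\mathbb Z}}
\def\LL{{\mathbb L}}
\def\F{{\mathcal F}}
\def\A{{\mathcal A}}

\begin{document}

\title{\bf Entropy and the Asymptotic Linear Complexity of Multisequences from Ergodic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $a\in(\ff_q^M)^\infty$ be emitted by a stationary ergodic source of entropy $h$, measured in $q$-ary digits per time step. Assume that $1$ and the $M$ generating series of $a$ are linearly independent over $\ff_q(x)$. We prove that the lower limit $I$ and the upper limit $S$ of the normalized linear complexity $L_a(n)/n$ almost surely satisfy
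\[
\frac{M}{M+1}\le S\le 1,\qquad M(1-S)+\lceil h\rceil\,(S-I)\le I\le 1-\frac SM .
\]
Conversely, every triple $(h,I,S)$ with $0\le h\le M$ that obeys these inequalities belongs to such a source. More generally, we determine for each $h$ the joint spectrum of all $M$ ordinary exponents of approximation by rational subspaces. The bounds come from a formula, valid for every ergodic source, that reduces the ranks of its Hankel matrices, up to $o(n)$, to those of its linear factor of entropy zero.

{\bf Keywords:} Linear complexity, multisequence, ergodic source, entropy, Hankel matrix, Diophantine exponent.
\end{abstract}

\section{Introduction}

A multisequence $a=(a_t)_{t\ge1}$, $a_t\in\ff_q^M$, consists of $M$ parallel streams. Their generating series form the column vector
\[
G=(G_1,\dots,G_M)^{\rm T}=\sum_{t\ge1}a_tx^{-t}.
\]
The linear complexity $L_a(n)$ is the least order of a linear recurrence over $\ff_q$ that generates $a_1,\dots,a_n$. We put
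\[
I=\liminf_{n\to\infty}\frac{L_a(n)}n,\quad S=\limsup_{n\to\infty}\frac{L_a(n)}n,\quad
K=\dim_{\ff_q(x)}\langle1,G_1,\dots,G_M\rangle-1 .
\]

Answering a question of Dai, Imamura and Yang \cite{DIY}, Vielhaber and Canales \cite{VC} found all pairs $(I,S)$ that occur. For $K\ge1$ they are given by
\[
\frac K{K+1}\le S\le1,\qquad K(1-S)\le I\le1-\frac SK .
\]
For independent uniform symbols, Niederreiter and Wang \cite{NW} proved that $I=S=M/(M+1)$ almost surely. The first result assumes nothing about the origin of $a$, and the second assumes perfect randomness. We ask what happens for an arbitrary stationary ergodic source, whose symbols may be biased and correlated in any way. The answer is that the entropy $h$ enters through one extra term,
\[
K(1-S)+\lceil h\rceil\,(S-I)\le I ,
\]
and that, apart from $h\le K$, there is no other restriction.

Section 2 expresses $L_a(n)$ by Hankel ranks and by the successive minima studied by Roy and Waldschmidt \cite{RW}. For $K=M$, the numbers $1-S$ and $I$ are the first and last of $M$ limits $\alpha_1,\dots,\alpha_M$. These encode the exponents of approximation by rational subspaces of Schmidt \cite{Sch} and Laurent \cite{La}.

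Section 3 splits every ergodic source into streams of entropy zero and random streams. The random streams contribute to the Hankel ranks as much as possible, up to $o(n)$, however small their entropy is (Theorem \ref{rank}). This forces equality in $\lceil h\rceil$ of the Schmidt--Laurent inequalities (Theorem \ref{bounds}).

Section 4 constructs an ergodic source of entropy $h$ for every vector $(\alpha_1,\dots,\alpha_M)$ that remains allowed (Theorem \ref{exist}). For individual points, with no stationarity required, the spectrum is due to Roy \cite{Roy}, and \cite{RW} carries it over to power series.

Section 5 derives the region of all triples $(h,I,S)$ (Theorem \ref{region}). It also shows that the largest entropy of an ergodic source with given limits $(I,S)$ is an integer, and computes it.

The closest earlier results on general measures concern real vectors. Kleinbock, Lindenstrauss and Weiss \cite{KLW} proved that friendly measures are extremal, the analogue of $I=S=M/(M+1)$. Das, Fishman, Simmons and Urba\'nski \cite{D1} proved the same for exact dimensional measures of dimension greater than $M-1$, which corresponds to our case $h>M-1$. At the other extreme, generic invariant measures of hyperbolic toral endomorphisms live on Liouville points \cite[Theorem 1.13]{D2}. Our rank formula is in the spirit of Kleinbock's inheritance principle for affine subspaces \cite{Kl}. The use of a linear relation that is fixed before the symbols testing it are drawn follows the simplex method of Pollington and Velani \cite{PV}.

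\section{Hankel Ranks and Successive Minima}

Let $\LL=\ff_q((x^{-1}))$, with $|f|=q^{\deg f}$ and the maximum norm on vectors. A row $c=\sum_lc_lx^l\in\ff_q[x]^M$ combines the streams into the single sequence
\[
(c\cdot a)_t=\sum_lc_la_{t+l}.
\]
For $t\ge1$ this is the coefficient of $x^{-t}$ in $cG$. For $j,k\ge0$, let $r(j,k)$ be the rank of the $j\times Mk$ Hankel matrix with rows $(a_t,\dots,a_{t+k-1})$, $1\le t\le j$. We call $k$ its width. Its kernel is
\[
C(j,k)=\{c:\ \deg c<k,\ (c\cdot a)_t=0\text{ for }1\le t\le j\}.
\]

For $n\ge0$, give $(u,c)\in\ff_q[x]\times\ff_q[x]^M$ the degree
\[
\max(\deg c,\ n+\deg(u+cG)),
\]
and let $P_1(n)\le\dots\le P_{M+1}(n)$ be the successive minima of this degree. They are nonnegative integers, nondecreasing in $n$. By Mahler's theorem (\cite{Ma}, see \cite[Section 2]{RW}) their sum is $n$, and there is a basis $(v_i)$ of $\ff_q[x]^{M+1}$ such that $\sum f_iv_i$ has degree $\max_i(\deg f_i+P_i)$.

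Put $\Lambda_e=P_1+\dots+P_e$ and $y^+=\max(y,0)$. If $j+k=n$, the vectors of degree less than $k$ correspond to the elements of $C(j,k)$. Hence
\begin{align}
Mk-r(j,k)&=\sum_i(k-P_i(n))^+=\max_{0\le e\le M+1}\bigl(ek-\Lambda_e(n)\bigr),\label{null}\\
j-r(j,k)&=\sum_i(P_i(n)-k)^+,\label{corank}\\
\Lambda_e(n)&=\max_{0\le k\le n}\bigl(r(n-k,k)-(M-e)k\bigr).\label{leg}
\end{align}
For $e\ge1$, the last maximum is attained at $k=P_e(n)$.

\begin{definition}{\it Intermediate Limits}\\
For $0\le e\le M$ let
\[
\alpha_e=\liminf_{n\to\infty}\frac{\Lambda_e(n)}n,\qquad \beta_e=\frac{1-\alpha_e}{M+1-e}.
\]
\end{definition}

In the notation of \cite{La,Roy}, $\alpha_e=1/(1+\omega_{M-e})$ for $e\ge1$. The mean of the $e$ smallest minima and the mean of the $M+1-e$ largest minima are both nondecreasing in $e$. This gives the Schmidt--Laurent inequalities
\begin{equation}\label{SL}
0\le\frac{\alpha_1}1\le\dots\le\frac{\alpha_M}M,\qquad
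\frac1{M+1}=\beta_0\le\beta_1\le\dots\le\beta_M .
\end{equation}
In particular $\alpha_e\le e/(M+1)$.

\begin{proposition}\label{dict}
We have $I=\alpha_M$. If $K=M$, then also $S=1-\alpha_1$.
\end{proposition}

\begin{proof}
From $n$ to $n+1$ exactly one minimum rises, by $1$. Let $X(n)$ be its value at $n$. For $0\le\ell\le n$, we have $L_a(n)\le\ell$ if and only if, at width $k=n-\ell$, row $\ell+1$ depends on the preceding rows. This means $r(\ell+1,k)=r(\ell,k)$, which by \eqref{null} is equivalent to $X(n)\ge k$. Thus
\[
L_a(n)=n-X(n),\qquad P_1(n)\le X(n)\le P_{M+1}(n).
\]
The minimum $P_{M+1}$ is unbounded. If it last rose at time $n'<n$, then $(X(n')+1)/n'\ge P_{M+1}(n)/n$. So $X/n$ and $P_{M+1}/n$ have the same upper limit, and $I=\alpha_M$.

If $P_1$ is bounded, one nonzero vector attains it infinitely often, and this vector satisfies $u+cG=0$. So $P_1$ is unbounded when $K=M$. If it next rises at time $n'\ge n$, then $X(n')/n'\le P_1(n)/n$. Hence $X/n$ and $P_1/n$ have the same lower limit.
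\end{proof}

The numbers $I$, $S$, $K$ and $\alpha_e$ do not change when the first symbol of $a$ is deleted, since this removes one row of each Hankel matrix. Nor do they change when $a$ is replaced by $Q\cdot a$ with $Q\in{\rm GL}_M(\ff_q[x])$. Indeed, the minima then change by $O(1)$, and $L_{Q\cdot a}(n-\deg Q)\le L_a(n)$, with a similar inequality for $Q^{-1}$.

In a sequence of linear forms $\lambda_1,\lambda_2,\dots$, call the index $i$ {\it dependent} if $\lambda_i$ lies in the span of its predecessors. A {\it run} is a maximal interval of dependent indices. The next lemma is a form of the familiar shift argument for Hankel matrices.

\begin{lemma}\label{runs}
Let $\varphi,\psi:Y\to X$ be injective linear maps of finite-dimensional spaces, with $\dim X-\dim Y\le m$. Let $\lambda_1,\lambda_2,\dots$ be linear forms on $X$ such that $\lambda_{i+1}\varphi=\lambda_i\psi$ for all $i$. Then there are at most $m+1$ runs.
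\end{lemma}

\begin{proof}
Let $\Delta$ and $\Delta'$ be the sets of dependent indices of $(\lambda_i)$ and $(\lambda_i\varphi)$. Then $\Delta\subset\Delta'$. Restriction to $\varphi(Y)$ lowers the rank of any family of forms by at most $m$, so $|\Delta'\setminus\Delta|\le m$. If $i\in\Delta$, then $\lambda_{i+1}\varphi=\lambda_i\psi$ is a combination of $\lambda_2\varphi,\dots,\lambda_i\varphi$, so $i+1\in\Delta'$. Hence every finite run is followed by an element of $\Delta'\setminus\Delta$.
\end{proof}

Take for $X$ and $Y$ the spaces of all $c$ with $\deg c<k$ and $\deg c<k-1$, for $\varphi$ the inclusion, and for $\psi$ multiplication by $x$. We see that the dependent rows of a Hankel matrix form at most $M+1$ runs. To bound the rank from below, it is therefore enough to bound the length of a run.

Split the streams into two groups, $a=(a',a'')$, with $R$ streams in $a''$. Write $c=(c',c'')$ accordingly, and let $r'$ be the rank function of $a'$. Fix an ordering of $\ff_q[x]^M$. For $0\le d<k$, let $c_{i,k,d}$ be the first element of $C(i,k)$ with $\deg c''=d$, if there is one. Both its existence and its value are determined by $a'$ and $a''_1,\dots,a''_{i+d}$.

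\begin{lemma}\label{ext}
Let $j,k\ge0$ and $s\ge1$. Suppose that no $c_{i,k,d}$ with $i+s\le j$ belongs to $C(i+s,k)$. Then
\[
0\le\min\bigl(j,\ r'(j,k)+Rk\bigr)-r(j,k)\le(M+1)s .
\]
\end{lemma}

\begin{proof}
The left inequality is clear. If $c''=0$ for all $c\in C(j,k)$, then the kernels for $a$ and $a'$ have the same dimension, so $r=r'+Rk$. Otherwise some $c_{i,k,d}$ exists for every $i\le j$. Then $C(i+s,k)\ne C(i,k)$ whenever $i+s\le j$. So each run contains fewer than $s$ of the first $j$ rows, and $r\ge j-(M+1)s$.
\end{proof}

\section{Ergodic Sources I:\\ The Rank Formula and the Entropy Bound}

A {\it source} is a stationary ergodic process $(a_t)_{t\in\zz}$ with values in $\ff_q^M$, defined on its sequence space with shift $\sigma$. It emits $(a_t)_{t\ge1}$. Every one-sided stationary ergodic process extends to a source. Let $\F_t$ be the $\sigma$-algebra generated by all $a_s$ with $s\le t$; measurability is understood up to null sets. Entropies are taken to base $q$, and
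\[
h=\lim_{n\to\infty}\frac1nH(a_1,\dots,a_n)=H(a_1\mid\F_0)\in[0,M].
\]
By ergodicity, $I$, $S$, $K$ and the $\alpha_e$ are almost surely constant.

We compare the polynomial combinations of entropy zero with the power series combinations that can be predicted from the past:
\begin{align*}
Z&=\{c\in\ff_q[x]^M:\ \text{the process }c\cdot a\text{ has entropy }0\},\\
U&=\{\theta\in\LL^M:\ \theta G\text{ is }\F_0\text{-measurable}\}.
\end{align*}
Clearly $U$ is an $\LL$-subspace. The main point is that it is defined over $\ff_q(x)$. Step b) below is a local entropy average in the sense of \cite{HS}; for related results on projections of ergodic measures over the reals, see \cite{JR}.

\begin{proposition}\label{rational}
We have $Z=U\cap\ff_q[x]^M$, and $U$ is spanned by $Z$.
\end{proposition}

\begin{proof}
Write $[f]_m$ for the list of coefficients of $x^{-1},\dots,x^{-m}$ in $f$. If $|\theta|\le1$, then $[\theta G]_m$ depends only on $a_1,\dots,a_m$ and on $\theta$ modulo $x^{-m}$. Put $G^{(n)}=\sum_{t=1}^na_tx^{-t}$, so that
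\begin{equation}\label{split}
G=G^{(n)}+x^{-n}\,G\circ\sigma^n .
\end{equation}

a) {\it The first assertion.} Any $\F_0$-measurable function of $a_1,\dots,a_m$ has entropy at most
\begin{equation}\label{small}
H(a_1,\dots,a_m)-H(a_1,\dots,a_m\mid\F_0)=H(a_1,\dots,a_m)-mh=o(m).
\end{equation}
Hence $U\cap\ff_q[x]^M\subset Z$. Conversely, let $c\in Z$. A process of entropy zero is determined by its arbitrarily remote past, so every $(c\cdot a)_t$, $t\in\zz$, is $\F_0$-measurable. The coefficient of $x^{-t}$ in $cG$ differs from $(c\cdot a)_t$ only by terms in symbols $a_s$ with $s\le0$. Thus $c\in U$.

For the second assertion put $R=M-\dim U$. We may assume $0<R<M$.

b) {\it Forms outside $U$ have large entropy.} Let $\Sigma$ be the unit sphere of a fixed complement of $U$. For each $\theta\in\Sigma$, the number $H([\theta G]_\ell\mid\F_0)$ is positive for some $\ell$. It is nondecreasing in $\ell$ and locally constant in $\theta$. By compactness there are $\ell$ and $\kappa>0$ for which it is at least $\kappa$ on all of $\Sigma$. By \eqref{split} and stationarity,
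\[
H([\theta G]_{t+\ell}\mid[\theta G]_t)\ge H([\theta G]_{t+\ell}\mid\F_t)=H([\theta G]_\ell\mid\F_0)\ge\kappa .
\]
Since $\theta G^{(n)}$ determines $[\theta G]_n$, we obtain
\begin{equation}\label{large}
H(\theta G^{(n)})\ge\kappa\lfloor n/\ell\rfloor\qquad(\theta\in\Sigma).
\end{equation}

c) {\it Rational vectors near the kernel of $U$.} Let the rows of a matrix $\Theta$ with $|\Theta|\le1$ form a basis of $U$, and put $B=2M+1$. By \eqref{split} and \eqref{small}, the variable $Y_n=[\Theta G^{(n)}]_{Bn}$ has entropy $o(n)$. Let $W_n\subset\LL^M$ be spanned by all vectors
\begin{equation}\label{near}
w=\sum_{t=1}^nw_tx^{-t},\quad w_t\in\ff_q^M,\qquad\text{with }|\Theta w|<q^{-Bn}.
\end{equation}
Two values of $G^{(n)}$ with the same $Y_n$ differ by such a vector. If $\dim W_n<R$, the annihilator of $W_n$ has larger dimension than $U$, so it contains some $\theta\in\Sigma$. Then $\theta G^{(n)}$ is a function of $Y_n$, which contradicts \eqref{large} for large $n$. Hence $\dim W_n\ge R$ for all large $n$.

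d) {\it The approximations stabilize.} Let $\xi_n\ne0$ be the exterior product of $R$ independent vectors \eqref{near}. Its coordinates are polynomials in $x^{-1}$ of degree at most $Rn$, so $q^{-Rn}\le|\xi_n|\le1$. Each factor is within $O(q^{-Bn})$ of the $R$-dimensional space $W=\ker\Theta$. So $\xi_n$ is within $O(q^{-Bn})$ of the line $\bigwedge^RW$.

It follows that the $2\times2$ minors of the pair $(\xi_n,\xi_{n+1})$ are $O(q^{-Bn})$. They are polynomials in $x^{-1}$ of degree at most $R(2n+1)$, and $B>2R$, so they vanish for large $n$. Thus all $\xi_n$ with large $n$ span one line. Its projective distance from $\bigwedge^RW$ is $O(q^{(R-B)n})$ for all these $n$, hence zero. Therefore $W$, and with it $U$, is defined over $\ff_q(x)$.
\end{proof}

The quotient $\ff_q[x]^M/Z$ is torsion-free. So there is a matrix $Q\in{\rm GL}_M(\ff_q[x])$ whose first rows form a basis of $Z$. The map $a\mapsto Q\cdot a$ is an invertible sliding block code. It preserves $h$ as well as $I$, $S$, $K$ and the $\alpha_e$, and it brings the source into the following form.

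\begin{definition}{\it Split Sources}\\
A source $a=(a',a'')$ with $D+R=M$ streams is {\it split} if $Z=\ff_q[x]^D\times\{0\}$. We call the $D$ streams of $a'$ {\it deterministic} and the $R$ streams of $a''$ {\it random}.
\end{definition}

The process $a'$ has entropy zero. Hence the whole of $a'$ is measurable with respect to each $\F_t$, and $h\le R$. Primes will mark the quantities belonging to $a'$ and $a''$.

\begin{lemma}\label{good}
For a split source with $R\ge1$ there are $\ell\ge1$, $\gamma<1$ and an event $\Omega_0\in\F_0$ of positive probability on which
\[
\Pr\bigl([\theta G'']_\ell=y\mid\F_0\bigr)\le\gamma
\]
for all $y\in\ff_q^\ell$ and all $\theta\in\LL^R$ with $|\theta|=1$.
\end{lemma}

\begin{proof}
Let $U(\omega)$ be the subspace of those $\theta\in\LL^R$ for which $\theta G''$ is constant under the conditional law $\Pr(\,\cdot\mid\F_0)(\omega)$. Almost surely, the law given $\F_1$ arises from this law by conditioning on an event of positive probability, the value of $a_1$. Since $G''\circ\sigma=xG''-a_1''$, it follows that $U(\omega)\subset U(\sigma\omega)$. The two dimensions have the same distribution, so equality holds almost surely. By ergodicity, $U(\omega)$ is almost surely a fixed subspace. Each $\theta$ in it satisfies $(0,\theta)\in U$, and $U=\LL^D\times\{0\}$ by Proposition \ref{rational}. Hence $U(\omega)=0$.

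So for almost every $\omega$ and every unit vector $\theta$, some $[\theta G'']_\ell$ is not conditionally constant. By compactness one $\ell=\ell(\omega)$ serves all $\theta$. Only finitely many classes of $\theta$ modulo $x^{-\ell}$ occur, so the conditional probabilities are bounded by some $\gamma(\omega)<1$. Choose $\ell$ and $\gamma$ that work with positive probability.
\end{proof}

\begin{theorem}[Rank Formula]\label{rank}
For a split source, almost surely
\[
r(j,k)=\min\bigl(j,\ r'(j,k)+Rk\bigr)+o(n),
\]
uniformly for $j+k=n$.
\end{theorem}

\begin{proof}
We may assume $R\ge1$. Take $\ell,\gamma,\Omega_0$ from Lemma \ref{good}, and call a time $\tau$ {\it good} if $\sigma^\tau\omega\in\Omega_0$.

Fix $i,k,d$. The vector $c=c_{i,k,d}$ is $\F_{i+d}$-measurable, and $\theta=x^{-d}c''$ has norm $1$. For $\tau\ge i+d$ consider the group of $\ell$ values
\begin{equation}\label{group}
(c\cdot a)_{\tau-d+1},\ \dots,\ (c\cdot a)_{\tau-d+\ell}.
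\end{equation}
It is $\F_{\tau+\ell}$-measurable, and it equals $[\theta\,(G''\circ\sigma^\tau)]_\ell$ plus an $\F_\tau$-measurable vector. If $\tau$ is good, the group therefore vanishes with probability at most $\gamma$, given $\F_\tau$.

Let $\tau_1$ be the first good time $\ge i+d$, and $\tau_{l+1}$ the first good time $\ge\tau_l+\ell$. These are stopping times. So the probability that $c$ exists and \eqref{group} vanishes at all of $\tau_1,\dots,\tau_m$ is at most $\gamma^m$. Take $m=\lceil\sqrt n\rceil$. Since $\sum_nn^3\gamma^{\sqrt n}<\infty$, almost surely this happens for no $i,k,d\le n$ once $n$ is large.

Fix $\varepsilon>0$ and put $s=\lfloor\varepsilon n\rfloor$. By the ergodic theorem, every interval of length $s$ in $[0,n]$ contains $s\Pr(\Omega_0)+o(n)$ good times. So for large $n=j+k$ and $i+s\le j$ we have $\tau_m+\ell\le i+d+s$. The $m$ groups then lie among the values $(c\cdot a)_t$ with $i<t\le i+s$, and hence $c\notin C(i+s,k)$. Apply Lemma \ref{ext} and let $\varepsilon\to0$.
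\end{proof}

\begin{theorem}[Entropy Bound]\label{bounds}
For every source of entropy $h$, the $\lceil h\rceil+1$ largest of the minima $P_i(n)$ almost surely differ by $o(n)$. In particular, besides \eqref{SL}, we have
\begin{equation}\label{ent}
\beta_{M-\lceil h\rceil}=\dots=\beta_M .
\end{equation}
For a split source the same holds with $R$ in place of $\lceil h\rceil$.
\end{theorem}

\begin{proof}
We may assume that the source is split. Since $R\ge\lceil h\rceil$, it suffices to prove the last statement. Put $g=P_{M+1}(n)-P_{D+1}(n)$, $k=P_{D+1}(n)+\lfloor g/2\rfloor$ and $j=n-k$. Let $N=Mk-r(j,k)$. By Theorem \ref{rank} and by \eqref{null} for $a'$,
\begin{equation}\label{max}
N=\max\Bigl((M+1)k-n,\ \max_{0\le e\le D}(ek-\Lambda'_e)\Bigr)+o(n).
\end{equation}
We have omitted the term $e=D+1$, because it equals $(D+1)k-n$ and does not exceed the first term.

By \eqref{corank}, $N-((M+1)k-n)=j-r(j,k)\ge P_{M+1}-k\ge\lfloor g/2\rfloor$. The lattice for $a'$ is a sublattice of the one for $a$, so $\Lambda_e'\ge\Lambda_e$. For $e\le D$, \eqref{null} now gives $N-(ek-\Lambda_e')\ge k-P_{D+1}=\lfloor g/2\rfloor$. Thus \eqref{max} forces $g=o(n)$. Finally, $\beta_e$ is the upper limit of the mean of $P_{e+1}/n,\dots,P_{M+1}/n$, so $\beta_D=\dots=\beta_M$.
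\end{proof}

\section{Ergodic Sources II:\\ A Source for Every Allowed Vector of Limits}

Let $0\le h\le M$, and let numbers $\alpha_1,\dots,\alpha_M$ satisfying \eqref{SL} and \eqref{ent} be given. We realize them by making some of the streams periodic on long segments. By stationarity, a prefix $a_1,\dots,a_n$ can meet such a segment in any position. We must show that no position produces a smaller rank than intended, even though most symbols of the segment are tied up in shorter periodic segments.

For this we choose periods that are powers of the characteristic $p$. Then $x^\pi-1=(x-1)^\pi$, and a sparse arithmetic progression of free symbols is enough.

\begin{lemma}\label{periodic}
Let $T\le\pi$ be powers of $p$, and let $\pi\le\ell\le n$ and $\nu\ge1$ be integers. Let $b$ be a multisequence with $e$ streams such that $b_t=b_{t-\pi}$ for $t>\ell$. Suppose that among $b_1,\dots,b_\ell$, the symbols with index in one residue class modulo $T$ are independent and uniform, and the others are fixed. Then, outside an event of probability $O(n^3q^{-\nu})$,
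\[
r_b(j,k)\ge\min(j,ek,\ell)-O(\nu T)\qquad\text{for all }j+k\le n.
\]
The constants depend only on $e$.
\end{lemma}

\begin{proof}
After deleting the first $\ell\bmod T$ symbols, we may assume $T\mid\ell$. The rank is nondecreasing in $j$, so we may also assume $j\le\ell$. The generating series of $b$ is $A/v$, where
\[
v=x^{\ell-\pi}(x-1)^\pi,\qquad A\in\ff_q[x]^e,\quad\deg A<\ell .
\]
Thus $C(j,k)$ is isomorphic to the space of pairs $(c,u)$ with
\[
\deg c<k,\qquad\deg u<\ell-j,\qquad v\mid cA-u .
\]

The free symbols form a sequence with denominator $x^{(\ell-\pi)/T}(x-1)^{\pi/T}$ and a uniform numerator $F$ of degree less than $\ell/T$. Hence
\[
A=A_*+x^wF(x^T),\qquad A_*\text{ fixed},\quad0\le w<T .
\]
By the Chinese remainder theorem, the first $(\ell-\pi)/T$ Taylor coefficients of $F$ at $0$ and the first $\pi/T$ at $1$ are independent and uniform. Now list the first $\ell-\pi$ Taylor coefficients of $A$ at $0$, followed by the first $\pi$ at $1$. Since $x^T-\zeta=(x-\zeta)^T$ for $\zeta\in\{0,1\}$, every $T$-th entry in either part of the list is uniform and independent of all earlier entries.

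Start from the $(ek+\ell-j)$-dimensional space of pairs that obey the degree bounds. Impose the $\ell$ conditions that the corresponding Taylor coefficients of $cA-u$ vanish, first at $\zeta=0$ and then at $\zeta=1$. Lemma \ref{runs} applies in each stage. Here $X$ is the solution space at the start of the stage, $Y$ is its subspace with both degree bounds lowered by one, $\varphi$ is multiplication by $x-\zeta$, and $\psi$ is the inclusion. So each stage has at most $e+2$ runs.

If the final solution space is zero, then $r_b(j,k)=ek$. Otherwise every intermediate solution space contains a pair with $c\ne0$. Let $X_i$ be the solution space just before the condition of order $i$ in some stage, and suppose that this condition is dependent, so that $X_i=X_{i+1}$. If $(c,u)\in X_i$ and $c(\zeta)=0$, then also $u(\zeta)=0$, and $(c,u)/(x-\zeta)$ again lies in $X_i$. Repeating this division, we find a pair in $X_i$ with $c(\zeta)\ne0$.

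Whenever $X_i$ contains a pair with $c(\zeta)\ne0$, select the first one in a fixed ordering. This selection depends only on the entries of the list before order $i$. For $i'\ge i$, the coefficient of order $i'$ of $cA-u$ is $c(\zeta)$ times that of $A$, plus a function of earlier entries. So the selected pair passes $\nu T$ further conditions of the stage with probability at most $q^{-\nu}$.

There are $O(n^3)$ choices of $j$, $k$, $\zeta$ and $i$. Outside the union of these events, if the final space is nonzero, all runs are shorter than $\nu T$. Then $\dim C(j,k)\le ek-j+2(e+2)\nu T$, that is, $r_b(j,k)\ge j-O(\nu T)$.
\end{proof}

\medskip
\noindent{\it The construction.} Put $R=\lceil h\rceil$ and $D=M-R$. The last $R$ streams are independent of each other and of everything else. Each consists of independent, identically distributed symbols of entropy $h/R$. If $D=0$, this is the whole source. Assume now $D\ge1$. We build the first $D$ streams in levels $i=1,2,\dots$.

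\smallskip
{\it Parameters.} Let $e_i$ run cyclically through $1,\dots,D$, and put $\eta_i=(i+16)^{-1/4}$ and $T_0=1$. Choose in turn
\begin{itemize}
\item the period $\pi_i$, a power of $p$ with $\pi_i\ge4T_{i-1}^2$;
\item the segment length $E_i$, the least multiple of $T_{i-1}$ that is at least $\pi_i/\max(\alpha_{e_i},\eta_i)$;
\item the block length $T_i$, the least power of $p$ that is at least $E_i/\eta_i$.
\end{itemize}
Then
\begin{equation}\label{par}
\frac{\pi_i}{E_i}-\alpha_{e_i}\to0,\qquad
\frac{\eta_i}2\le\frac{\pi_i}{E_i}\le\frac M{M+1},\qquad
\frac{\eta_i}p\le\frac{E_i}{T_i}\le\eta_i\le\frac12 .
\end{equation}

{\it Words.} Let $V_0=\ff_q^D$. Let $V_i$ consist of those concatenations of $T_i/T_{i-1}$ words of $V_{i-1}$ in which the first $e_i$ streams have period $\pi_i$ on the last $E_i$ positions. We call these positions the {\it $i$-segment}. In a uniform word of $V_i$ the streams are independent. In each stream, the subwords of level $i-1$ are uniform, and they are independent apart from the prescribed copies. By induction, the first symbol of the word is uniform and independent of the rest.

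\smallskip
{\it Blocks.} Choose a point of $\varprojlim\zz/T_i\zz$ according to Haar measure. It determines nested partitions of $\zz$ into {\it $i$-blocks} of length $T_i$, which we call the {\it grid}. Almost surely every finite interval lies in some block. Given the grid, let each $i$-block carry a uniform word of $V_i$. Along the increasing blocks that contain $0$ these laws are consistent, so they define a process on $\zz$. Averaged over the grid, it is stationary.

Given the grid, consecutive $i$-blocks of total length at most $\pi_{i+1}$ carry independent words. This follows by downward induction on $i$, starting from a level at which one block contains them all. Indeed, they lie in at most two adjacent $(i+1)$-blocks, which are independent because $2T_{i+1}\le\pi_{i+2}$. Within one $(i+1)$-block, none of them is a copy of another.

\begin{lemma}\label{lower}
For large $n$, define $i$ by $\pi_i/2<n\le\pi_{i+1}/2$, and put $e=e_i$. Almost surely, uniformly for $j+k=n$,
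\[
r(j,k)\ge\min\bigl(j,\ Mk,\ \alpha_en+(M-e)k\bigr)-o(n).
\]
\end{lemma}

\begin{proof}
Fix the grid. Write $T=T_{i-1}$, $\pi=\pi_i$, $E=E_i$ and $\nu=\lceil n^{1/4}\rceil$. Then $T\le\sqrt n$, so $\nu T=o(n)$. All events excluded below have total probability $O(n^3\gamma^\nu)$ for a fixed $\gamma<1$. Almost surely they occur for only finitely many $n$.

The $i$-blocks that meet $[1,n]$ have total length at most $n+2T_i\le\pi_{i+1}$, so they are independent. Call the first position of an $(i-1)$-block a {\it start}. Given all other symbols in $[1,n]$, the symbols of the first $D$ streams at the starts in $[1,n]$ are uniform. They are also independent, except for the copies in the first $e$ streams inside $i$-segments.

In this proof, let $a'$ denote the first $e$ streams and $a''$ the other $M-e$. We first reduce the lemma to a bound for $r'$.

\smallskip
a) {\it The streams of $a''$.} At a start $t\le n$, the vector $a''_t$ is independent of $a'$ and of $a''_1,\dots,a''_{t-1}$. Its coordinates are independent, and their point masses are at most a fixed $\gamma<1$. Hence a vector $c_{t,k,d}$ with $t+\nu T\le j$ lies in $C(t+\nu T,k)$ with probability at most $\gamma^\nu$. By Lemma \ref{ext} and \eqref{par}, it remains to prove
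\begin{equation}\label{goal}
r'(j,k)\ge\min(j,\ ek,\ n\pi/E)-o(n).
\end{equation}
We may assume $r'(j,k)<ek$, so the kernels $C'(t,k)$ are nonzero for $t\le j$.

\smallskip
b) {\it Runs contain few fresh symbols.} Call a position in $[1,n]$ {\it repeated} if it lies in an $i$-segment together with the position $\pi$ steps earlier, and the latter is positive. Call the starts that are not repeated {\it fresh}.

Suppose that rows $t+1,\dots,t+s$ of the matrix for $a'$ are dependent, where $s\ge1$ and $t+s\le j$. Then $C'(t,k)=C'(t+1,k)$, so together with any $c$ of degree less than $k-1$ this space contains $xc$. It therefore contains a vector of degree exactly $k-1$. The first such vector is determined by $a'_1,\dots,a'_{t+k-1}$. Each later row that ends at a fresh position annihilates it with conditional probability $1/q$. Outside an event of probability $O(n^2q^{-\nu})$ we conclude:
\begin{equation}\label{fresh}
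\text{in each run, fewer than $\nu$ of the first $j$ rows end at a fresh position.}
\end{equation}

c) {\it The interval $[1,n]$ meets at least two $i$-segments.} Then $n\ge T_i/2$, so $E\le2\eta_in=o(n)$. The gaps between segments are at least as long as the segments. So any $E+2\nu T$ consecutive positions in $[1,n]$ contain $\nu$ fresh ones. By \eqref{fresh} and Lemma \ref{runs}, $r'(j,k)\ge j-o(n)$. The same bound follows from \eqref{fresh} if there are no repeated positions at all.

\smallskip
d) {\it The remaining case.} Now $[1,n]$ meets just one $i$-segment $(u,u+E]$. Its repeated positions are those in $(\ell,z]$, where
\[
\ell=u^++\pi<\min(z,n),\qquad z=u+E,\qquad\ell/z\ge\pi/E .
\]
The first $j_0=\min(j,(z-k+1)^+)$ rows end at or before $z$. They are rows of the multisequence that continues $a'_1,\dots,a'_\ell$ with period $\pi$, to which Lemma \ref{periodic} applies. The later rows end in $(z,n]$, where every start is fresh. By \eqref{fresh} and Lemma \ref{runs}, only $O(\nu T)$ of them are dependent. Therefore
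\[
r'(j,k)\ge\min(j_0,ek,\ell)+j-j_0-O(\nu T).
\]
If $j_0=0$, this gives \eqref{goal}. If $j_0>0$, then $j-j_0=(n-z-1)^+$, and \eqref{goal} follows from $\ell+(n-z)^+\ge n\pi/E$.
\end{proof}

\begin{theorem}[Existence]\label{exist}
Let $0\le h\le M$, and let $\alpha_1,\dots,\alpha_M$ satisfy \eqref{SL} and \eqref{ent}. Over every finite field there is a source with entropy $h$ and $K=M$ whose intermediate limits are almost surely $\alpha_1,\dots,\alpha_M$.
\end{theorem}

\begin{proof}
Let $D=0$. For $c\ne0$, the newest symbol entering $(c\cdot a)_t$ gives this process positive entropy. Hence $Z=0$ and $K=M$. Theorem \ref{bounds} gives the limits $e/(M+1)$, which form the only allowed vector.

Let $D\ge1$, and write $\alpha^*_f=\liminf\Lambda_f(n)/n$ for the process constructed above.

\smallskip
a) {\it We have $\alpha_f^*\ge\alpha_f$.} Use Lemma \ref{lower} in \eqref{leg}. If $f\le e$, take $k=\lfloor\alpha_en/e\rfloor$. Since $\alpha_e/e\le1/(M+1)$, the lemma gives $r\ge Mk-o(n)$, and so
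\[
\Lambda_f(n)/n\ge f\alpha_e/e-o(1)\ge\alpha_f-o(1).
\]
If $f\ge e$, take $k=\lfloor\beta_en\rfloor$. Since $\beta_e\ge1/(M+1)$, the lemma gives $r\ge n-k-o(n)$, and so
\[
\Lambda_f(n)/n\ge1-(M+1-f)\beta_e-o(1)\ge\alpha_f-o(1).
\]

b) {\it We have $\alpha_f^*\le\alpha_f$.} Consider the event that position $1$ lies in one of the first $\lceil\eta_i\pi_i/T_{i-1}\rceil$ blocks of level $i-1$ of an $i$-segment. For different $i$, these events depend on different digits of the grid, so they are independent. By \eqref{par}, their probabilities are at least $\eta_i^3/(2p)$. This is not summable along any arithmetic progression. So for each $f\le D$, almost surely infinitely many of the events with $e_i=f$ occur.

When one occurs, the first $f$ streams have period $\pi_i$ on $[1,n]$ for some $n=(1-o(1))E_i$. Then $r(n-k,k)\le\pi_i+(M-f)k$ for all $k$, and $\Lambda_f(n)\le\pi_i$ by \eqref{leg}. Hence $\alpha^*_f\le\alpha_f$ for $f\le D$. For $f>D$, \eqref{SL} and \eqref{ent} give $\beta^*_f\ge\beta_D^*\ge\beta_D=\beta_f$, so again $\alpha^*_f\le\alpha_f$.

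\smallskip
c) {\it We have $K=M$.} If $K<M$, some $c\ne0$ satisfies $(c\cdot a)_t=0$ for all $t\ge1$. Given the grid, the symbol at the first position of an $i$-block in $[1,\pi_{i+1}/2]$ is independent of the earlier symbols in that interval. Its coordinates are independent, with point masses at most $\gamma$. The number of such positions tends to infinity with $i$. So each of the countably many $c\ne0$ is a relation with probability zero.

\smallskip
d) {\it Entropy and ergodicity.} The ratio $\dim V_i/T_i$ is nonincreasing. Whenever $e_i=D$, it is multiplied by
\[
1-\frac{E_i-\pi_i}{T_i}\le1-\frac{\eta_i}{p(M+1)} .
\]
So it tends to zero. For each $i$, the first $D$ streams produce at most $T_i|V_i|^{n/T_i+2}$ words of length $n$. Hence every ergodic component $\mu$ of their law has entropy zero. The product of $\mu$ with the Bernoulli law of the last $R$ streams is ergodic and has entropy $h$. By Fubini's theorem, for almost every $\mu$ the statements a), b) and c) hold almost surely under this product. Any such $\mu$ gives the required source.
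\end{proof}

\section{The Region of Triples, Convergence,\\ Maximal Entropy}

We return to $I$ and $S$, and we allow $K<M$. For fixed $c$, the event $cG\in\ff_q(x)$ is shift invariant. So the module of all such $c$ is almost surely a fixed direct summand of $\ff_q[x]^M$, of rank $M-K$. After a change $a\mapsto Q\cdot a$, we may thus assume that $M-K$ streams are ultimately periodic, and hence periodic by the ergodic theorem. Deleting them preserves $h$ and changes $L_a(n)$ by $O(1)$. In the other direction, we may always add zero streams. This reduces every question about $(h,I,S)$ to the case $K=M$.

\begin{theorem}[Region of Triples]\label{region}
Let $0\le K\le M$ and $h\ge0$. An $M$-stream source over $\ff_q$ with invariants $K$, $h$, $I$, $S$ exists if and only if either $K=h=I=S=0$, or $K\ge1$, $h\le K$ and
\begin{equation}\label{tri}
\frac K{K+1}\le S\le1,\qquad K(1-S)+\lceil h\rceil\,(S-I)\le I\le1-\frac SK .
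\end{equation}
\end{theorem}

\begin{proof}
The case $K=0$ is clear, so let $K=M\ge1$. Put $\rho=\lceil h\rceil$ and $e=M-\rho$. By Proposition \ref{dict}, $\alpha_1=1-S$, $\beta_1=S/M$ and $\beta_M=1-I$. The inequalities $\alpha_1\ge0$ and $\beta_0\le\beta_1\le\beta_M$ give three of the four bounds. By Theorem \ref{bounds} and \eqref{SL},
\[
(\rho+1)(1-I)=1-\alpha_e\le1-e(1-S),
\]
and this rearranges to the lower bound for $I$.

Conversely, assume \eqref{tri}. If $\rho=M$, it forces $I=S=M/(M+1)$, and we apply Theorem \ref{exist} with $\alpha_f=f/(M+1)$. Let $\rho<M$. For $1\le m\le M$ and $0\le y\le m/(M+1)$, let $\Pi_{m,y}$ be the function whose graph joins $(0,0)$, $(m,y)$ and $(M+1,1)$ by line segments. It is convex, so its values at $1,\dots,M$ satisfy \eqref{SL}. Put $y=1-(\rho+1)(1-I)$. Then \eqref{tri} gives $0\le e(1-S)\le y\le e/(M+1)$. Define
\[
\alpha_f=\min\bigl(\Pi_{1,1-S}(f),\ \Pi_{e,y}(f)\bigr).
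\]
Conditions \eqref{SL} are preserved under minima. Moreover $\alpha_1=\min(1-S,y/e)=1-S$, and $\beta_f=\max(S/M,1-I)=1-I$ for $e\le f\le M$. So \eqref{ent} holds, and Theorem \ref{exist} provides the source.
\end{proof}

For $\rho=\lceil h\rceil<K$, the pairs $(I,S)$ in \eqref{tri} form the triangle with vertices
\[
\Bigl(\frac K{K+1},\frac K{K+1}\Bigr),\qquad\Bigl(\frac{K-1}K,1\Bigr),\qquad\Bigl(\frac\rho{\rho+1},1\Bigr).
\]
At $h=0$ this is the whole triangle of \cite{VC}. The third vertex jumps to the right whenever $h$ passes an integer. The triangle becomes a segment for $\rho=K-1$, and only the first vertex remains for $\rho=K$.

\medskip
{\it Convergence}: The limits of a given source can be read off from its deterministic streams.

\begin{corollary}\label{formula}
For a split source with $K=M$,
\[
I=1-\max_{0\le e\le D}\frac{1-\alpha'_e}{M+1-e},\qquad S=\max\Bigl(S',\frac M{M+1}\Bigr),
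\]
where $S'=0$ if $D=0$. For any source in which every combination $c\cdot a$ of entropy zero is periodic, $L_a(n)/n\to K/(K+1)$ almost surely.
\end{corollary}

\begin{proof}
Equation \eqref{max} holds uniformly for $0\le k\le n$. As a function of $k$, its left side vanishes up to $P_1$ and then grows with slope at least $1$. The maximum on the right behaves in the same way, with $\min(P_1',n/(M+1))$ in place of $P_1$. Hence these two thresholds differ by $o(n)$.

Now subtract $(M+1)k-n$ from both sides. Both functions then fall with slope at most $-1$ until they vanish. Comparing their first zeros gives
\[
P_{M+1}=\max_{0\le e\le D}\frac{n-\Lambda'_e}{M+1-e}+o(n).
\]
The two formulas follow from Proposition \ref{dict}. Under the hypothesis of the last statement, deleting the periodic streams leaves $D=0$.
\end{proof}

The last statement covers every source of completely positive entropy, since its factors of entropy zero are constant. Examples are mixing Markov chains, functions of such chains, and all stationary filters of independent, identically distributed symbols. The limit theorem of \cite{NW} is the case of uniform independent symbols.

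\medskip
{\it Maximal entropy}: Let $\A(I,S)$ be the set of all $M$-fold multisequences with limits $I$ and $S$.

\begin{corollary}
If $\A(I,S)$ is not empty, the entropies of the sources concentrated on it fill an interval $[0,h_{\max}]$. For $I=S=K/(K+1)$ we have $h_{\max}=K$. For $I<S$,
\[
h_{\max}=\left\lfloor\frac{I-K_0(1-S)}{S-I}\right\rfloor,\qquad\text{where }K_0=\left\lceil\frac S{1-I}\right\rceil .
\]
\end{corollary}

\begin{proof}
On the diagonal, Theorem \ref{region} allows exactly one value of $K$, and then every $h\le K$. Let $I<S$. By \cite{VC}, \eqref{tri} holds with $h=0$ for some $K\le M$. The bound $I\le1-S/K$ means $K\ge K_0$, and the other bounds in \eqref{tri} become weaker as $K$ decreases. So $K=K_0$ allows the largest $h$, namely the stated one. The condition $h\le K_0$ is automatic, because $K_0I+S\le K_0$ implies $I-K_0(1-S)\le(K_0-1)(S-I)$.
\end{proof}

For the example $M=3$, $I=0.6$, $S=0.85$ in \cite{VC} we find $K_0=3$ and $h_{\max}=0$. That set has positive Hausdorff dimension by \cite{VC}, yet it carries no source of positive entropy.

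\section*{Conclusion}

For stationary ergodic sources with $K=M$ and entropy $h$, the vectors $(\alpha_1,\dots,\alpha_M)$ that occur are exactly the solutions of \eqref{SL} and \eqref{ent}. Their projection \eqref{tri} answers the question of Dai, Imamura and Yang for sources of each given entropy. The limits $I$ and $S$ depend only on the number of random streams and on the linear combinations of entropy zero, so no other bias or correlation of the source affects them.

Our construction relies on a rigid block structure. We do not know whether the same region is attained by mixing sources.

\end{document}
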